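# Optimally Answering Top-k Typicality Queries in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A top-k typicality query asks for the k objects of highest kernel density among n objects in a metric space. Hua, Pei, Fu, Lin and Leung introduced these queries and proved an additive error guarantee for local approximation, whose worst-case cost is quadratic. For relative error ε at typicality level μ, the best previous bound we know in arbitrary metrics is that of uniform sampling, about n/(ε²μ) distance evaluations.

We show that uniform sampling is not optimal. For the Gaussian kernel, ε below a constant and 6/n ≤ μ ≤ 1/2, the randomized complexity of the top-1 query is

$$\Theta\Big(n\cdot\min\Big\{n,\ \frac1{\varepsilon\mu}+\frac1{\varepsilon^2\mu^{3/4}}\Big\}\Big).$$

Up to a factor log n, the same bound is tight for ranked top-k answers, for every k. The method estimates the simple and discriminative typicality of all objects and extends to a family of other kernels. For the Gaussian kernel and 1 ≤ α ≤ n^{3/4}/5, we also show that approximating the most typical object within a factor α takes n²/α^{4/3} evaluations in the worst case, up to a factor log n.

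## 1. INTRODUCTION

An object is typical of a data set when many other objects resemble it. For strings, graphs and similar data, resemblance is often available only through an expensive distance function. How many distances must be computed before a typical object can be named?

Hua et al. [9] approached this question through locality. Their main result, Theorem 2, says that ignoring objects beyond distance σ loses at most τ = e^{−σ²/2h²} in typicality, where h is the bandwidth. (We drop their factor 1/√(2π) throughout.) A neighborhood may contain the whole data set, so the cost can be quadratic. Their tournament version loses τ⌈log_t n⌉ for group size t. Their Theorem 4 estimates a local typicality to relative error ε from about 1/(τε²) uniform samples.

### 1.1 A Motivating Example

Suppose the largest typicality is n^{−2/3} and we want relative error n^{−1/6}. The uniform sampling bound is then n², the cost of the exact algorithm. Can the triangle inequality help?

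Let π be a *pivot*, an object whose distances to all others have been computed. If x is at least as close to π as to y, then d(π,y) ≤ 2d(x,y). For the Gaussian kernel K this means

$$K(x,y)\le K(\pi,y)^{1/4}.$$

The right side is a poor estimate of K(x,y), but it tells us where to sample. With random pivots, few pairs violate the inequality. The cost in this example falls to O(n^{11/6}), which is optimal.

### 1.2 Contributions

The table lists the results for the Gaussian kernel in an arbitrary metric space. Here μ_k is the k-th largest typicality, which the algorithms need not know. All algorithms are randomized, and all costs are capped at n².

| Task | Uniform sampling | This paper |
|---|---|---|
| Top-1, relative error ε | n/(ε²μ₁) | n(1/(εμ₁) + 1/(ε²μ₁^{3/4})) |
| Top-k, relative error ε | n log n/(ε²μ_k) | n(1/(εμ_k) + 1/(ε²μ_k^{3/4})) log n |
| All objects, additive error τ | n(1/τ + μ₁/τ²) log n | n(1/τ + μ₁^{5/4}/τ²) log n |

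First, we prove these upper bounds (Theorems 1–3 and Corollary 1). At typicality level μ, the saving is a factor of order min{1/ε, μ^{−1/4}}.

Second, for ε below a constant and 6/n ≤ μ ≤ 1/2, we prove that the first row is optimal and the second is optimal up to log n (Theorem 4). In particular, no asymptotic saving over uniform sampling is possible for the top-1 query when ε is a small constant.

Last, we determine the worst-case cost of approximation factors up to n^{3/4}/5, within a factor log n (Theorem 5).

#### 1.2.1 What Is New in the Approach?

Local approximation discards remote objects, and its guarantee does not use the triangle inequality. We keep every object and use the triangle inequality to reduce variance. To estimate all objects together, we also reverse the usual role of a pivot: we use the pivot nearest to the *sampled* object, rather than the one nearest to the object being scored.

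Section 2 defines the problem and Section 3 reviews earlier work. Section 4 prepares the sampling tools, and Section 5 gives the algorithms. Section 6 proves optimality and Section 7 concludes.

## 2. TOP-K TYPICALITY QUERIES

Let S be a set of n objects with metric d. We assume that n exceeds a suitable constant.

### 2.1 Simple and Discriminative Typicality

**Definition 1 (Typicality).** Given a kernel φ, let K(x,y) = φ(d(x,y)). For weights w: S → [−1,1], define

$$T(x)=\frac1n\sum_{y\in S}K(x,y),\qquad T_w(x)=\frac1n\sum_{y\in S}w(y)K(x,y).$$

We write μ₁ ≥ … ≥ μ_n for the values of T. ∎

T is the simple typicality of [9]. If w is 1 on a target subset and −1 elsewhere, T_w is the discriminative typicality of [9, Theorem 1], estimated with a common bandwidth.

**Definition 2 (Approximate answer).** For 0 < ε ≤ 1, an *ε-approximate top-k answer* is a list of distinct objects x₁,…,x_k with T(x_i) ≥ (1−ε)μ_i for every i. ∎

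Such an answer has error rate at most ε in the sense of [9, Section 6.2].

The *cost* of an algorithm is its number of distance evaluations. An algorithm *succeeds within cost Q* if, with probability at least 2/3, it returns a correct answer after at most Q evaluations. Our algorithms switch to exact computation if their cost reaches n², so their cost is always O(n²).

### 2.2 Kernels

**Definition 3 (Regular kernel).** A kernel φ: [0,∞) → [0,1] is *regular* if it is continuous and nonincreasing, φ(0) = 1, φ(t) → 0 as t → ∞, and φ(t/2)/φ(t) is nondecreasing where φ(t) > 0. For 0 < μ ≤ 1, let L(μ) be the least t with φ(t) = μ, and set

$$\rho(\mu)=\frac{\varphi(L(\mu)/2)}{\mu},\qquad B(\varepsilon,\mu)=\frac1{\varepsilon\mu}+\frac{\rho(\mu)}{\varepsilon^2}.\qquad ∎$$

**Example 1.** The Gaussian kernel e^{−t²/2h²} has ρ(μ) = μ^{−3/4}. The exponential kernel e^{−t/h} has ρ(μ) = μ^{−1/2}. The Cauchy kernel 1/(1+t²/h²) has ρ(μ) ≤ 4. ∎

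All kernels below are regular. Since K(x,x) = 1, every typicality is at least 1/n. The function ρ is nonincreasing and μρ(μ) is nondecreasing. Hence changing ε or μ by a constant factor changes B by at most a constant factor. Moreover,

$$\varphi(t/2)\le\rho(\mu)\,(\mu+\varphi(t))\qquad\text{for all }t\ge0.\tag{1}$$

Indeed, φ(t/2) ≤ ρ(μ)φ(t) when t ≤ L(μ), and φ(t/2) ≤ ρ(μ)μ when t ≥ L(μ).

## 3. RELATED WORK

### 3.1 Typicality and Kernel Density Estimation

The journal version [10] of [9] adds a third measure, representative typicality, which we do not treat.

In kernel density estimation, the standard baseline is 1/(ε²μ) uniform samples per query. Charikar and Siminelakis [3] improved on it by hashing. Charikar et al. [2] reduced the dependence on μ to μ^{−0.173−o(1)} for the Euclidean Gaussian kernel. Recent work treats exponential kernels in ℓ_p spaces [8] and kernel matrix computations [15]. Lee et al. [13] search for the mode in Euclidean space. Backurs et al. [1] treat smooth, polynomially decaying kernels, a class that excludes the Gaussian. Karppa et al. [12] combine a nearest neighbor subroutine with sampling.

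#### Where Does This Paper Fit?

The faster Gaussian bounds use coordinates, and our lower bounds show that they cannot extend to arbitrary metrics. We assume no coordinates, bounded dimension or nearest neighbor oracle, and we charge for all preprocessing.

### 3.2 Medians, Centrality and Pivots

Indyk [11] approximates the metric 1-median by sampling. Cohen et al. [5] estimate sums of distances by sampling near objects and using the nearest pivot for far ones. Chechik, Cohen and Kaplan [4] turn pivot distances into importance sampling probabilities. These two papers are the closest to ours in technique. The fact that few objects are closer than the nearest random pivot is the bunch-size bound of Thorup and Zwick [17]. Decaying sums on explicitly given graphs are studied in [6].

#### Where Does This Paper Fit?

Distorting distances by a constant factor changes their sum by a constant factor, but it raises a Gaussian kernel value to a power. We determine how much this effect costs.

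### 3.3 Selection from Noisy Estimates

Our tournament is the median elimination of Even-Dar, Mannor and Mansour [7]. One of our lower bounds adapts the change-of-measure argument for best-arm identification [14]. Choosing a sample size from a pilot sample goes back to Stein [16]. We prove the versions of these tools that we need.

## 4. SAMPLING AND TOURNAMENTS

### 4.1 Uniform Sampling

The first lemma is the multiplicative Chernoff bound.

**Lemma 1 (Coarse estimates).** *Let f: S → [0,θ] have mean F, and let 0 < ν ≤ θ. The average F̃ of O((θ/ν) log n) uniform samples satisfies |F̃ − F| ≤ max{ν,F}/2 with probability at least 1 − n^{−6}.* ∎

We call ν the *level* of the estimate. When the error bound holds,

$$F\ge4\nu\ \Rightarrow\ \tilde F\ge F/2\ge2\nu,\qquad \tilde F\ge2\nu\ \Rightarrow\ F\ge\tfrac23\tilde F\ge\nu.\tag{2}$$

### 4.2 Sampling with an Imperfect Upper Bound

Suppose we know a function that bounds K(x,·) on most objects, but we do not know the exceptions or their number.

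**Lemma 2 (Guided estimator).** *Fix x ∈ S, weights w, and a known function u: S → [0,1] with mean Z. Let E = {y : K(x,y) > u(y)} and p = |E|/n. For every integer m ≥ 1 and every λ > 0, there is an unbiased estimator of T_w(x) with*

$$\text{variance}\le\frac1{m^2}+\frac{T(x)}\lambda,\qquad\text{expected cost}\le2m+m^2p+\lambda Z+1.$$

*The estimator does not need to know p.*

**Proof.** One evaluation decides whether y ∈ E. We estimate the contributions of S∖E and E independently and add the results.

For S∖E, draw ⌈λZ⌉ objects with probabilities u(y)/(nZ), and average the values Z·w(y)K(x,y)·1[y∉E]/u(y). If Z = 0, use the value 0. This is unbiased, since an object outside E with u(y) = 0 contributes nothing. The second moment of one draw is at most

$$\frac Zn\sum_{y\notin E,\ u(y)>0}\frac{K(x,y)^2}{u(y)}\le Z\,T(x).$$

So the average has variance at most T(x)/λ.

For E, draw m uniform objects, and let H be the number that lie in E. Then average w(y)K(x,y)·1[y∈E] over m(H+1) fresh uniform objects. Given H, this is unbiased and has variance at most p/(m(H+1)). For p > 0,

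$$\mathbb E\frac1{H+1}=\frac{1-(1-p)^{m+1}}{(m+1)p}\le\frac1{mp}.$$

Thus the variance is at most 1/m². This part has expected cost m + m(mp+1). ∎

### 4.3 A Tournament with Summable Error

**Lemma 3 (Median elimination).** *Suppose that for each x we can make independent calls to an unbiased estimator of T(x) with variance at most η². There is a tournament, not depending on η, whose winner has typicality at least μ₁ − η with probability at least 0.9. Its round j ≥ 1 has at most 2^{2−j}n participants and makes O(j⁵) fresh calls for each.*

**Proof.** In round j, score each participant by the median of O(j) averages, each of 64j⁴ calls. Keep the better half, rounded up. Stop when one object remains.

Call a score *accurate* if it is within η/(4j²) of the typicality. By Chebyshev's inequality, each average is this close with probability at least 3/4. So we can make each score inaccurate with probability at most δ_j = 2^{−j}/40.

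By Markov's inequality, with probability at least 1 − 3δ_j the most typical participant is accurate and fewer than half of the participants are inaccurate. In that case, either the most typical participant survives or an accurate survivor scores at least as high. The best remaining typicality therefore drops by at most η/(2j²). These losses sum to less than η, and Σ3δ_j < 0.1. ∎

## 5. TYPICALITY APPROXIMATION USING PIVOTS

### 5.1 Pivot Neighborhoods

**Definition 4 (Pivot neighborhood).** Draw m pivots independently and uniformly from a nonempty set X ⊆ S. For y ∈ S, let π(y) be a nearest pivot. Define

$$PN(y)=\{x\in X: d(x,y)<d(\pi(y),y)\},\qquad\beta(y)=|PN(y)|/|X|.\qquad ∎$$

Computing all distances from the pivots costs at most nm.

**Lemma 4 (Pivot bound).** *For every y ∈ S and 0 < ν ≤ 1:*

1. *K(x,y) ≤ φ(d(π(y),x)/2) for all x ∈ X∖PN(y);*
2. *(1/n) Σ_{x∈S} φ(d(π(y),x)/2) ≤ ρ(ν)(ν + T(π(y)));*
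3. *𝔼β(y) ≤ 1/m and 𝔼β(y)² ≤ 2/m².*

**Proof.** If x ∈ X∖PN(y), then d(π(y),x) ≤ d(π(y),y) + d(y,x) ≤ 2d(x,y). This gives Part 1. Part 2 follows by averaging (1).

For Part 3, order X by distance from y. If β(y) > s, none of the first ⌊s|X|⌋+1 objects is a pivot. Hence Pr[β(y) > s] ≤ e^{−ms}. Integration gives both moment bounds. ∎

### 5.2 Estimating All Objects

Part 2 is useful only when the pivot has low typicality. An atypical object may, however, have a very typical nearest pivot. We therefore group the objects by coarse typicality and draw separate pivots from each group.

**Theorem 1 (Pivot typicality approximation).** *Given weights w and 0 < ε, μ ≤ 1, one can compute estimates such that, with probability at least 1 − n^{−2},*

$$|\hat T_w(x)-T_w(x)|\le\varepsilon\max\{\mu,T(x)\}\qquad\text{for all }x\in S.$$

*The expected cost is O(n log n · Σ_ν B(ε,ν)), where ν ranges over the values 2^jμ ≤ 1 with j ≥ 0. For the Gaussian kernel, this is*

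$$O\Big(n\Big(\frac1{\varepsilon\mu}+\frac1{\varepsilon^2\mu^{3/4}}\Big)\log n\Big).$$

**Proof.** Compute coarse estimates T̃(x) at level μ. They all satisfy Lemma 1 except with probability n^{−5}. The exceptional event adds O(1) to the expected cost, so assume it does not occur.

Let M(x) = max{μ,T(x)} and M̃(x) = max{μ,T̃(x)}. Then M(x)/2 ≤ M̃(x) ≤ 3M(x)/2. Partition S into the groups X_ν = {x : ν ≤ M̃(x) < 2ν}. Every x ∈ X_ν satisfies

$$T(x)\le4\nu\qquad\text{and}\qquad\nu\le2M(x).\tag{3}$$

Process each nonempty group X = X_ν as follows.

1. Set m = ⌈10/(εν)⌉ and λ = 100/(ε²ν).
2. Draw m pivots from X and compute their distances to all of S.
3. For x ∈ X and y ∈ S, define u_x(y) = φ(d(π(y),x)/2). This needs no further evaluations.
4. For each x ∈ X, return the median of O(log n) calls to Lemma 2 with u = u_x.

*Accuracy.* Whatever the pivots are, (3) bounds the variance of a call by ε²ν²/100 + 4ε²ν²/100 = ε²ν²/20. A call therefore errs by more than εν/2 with probability at most 1/5. The median does so with probability at most n^{−4}. Since εν/2 ≤ εM(x), a union bound gives the guarantee.

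*Cost.* Let p_x and Z_x be the parameters of Lemma 2 for u_x. We bound their sums over X. By Lemma 4(1), K(x,y) > u_x(y) implies x ∈ PN(y). By Lemma 4(3),

$$\mathbb E\sum_{x\in X}p_x\le\frac1n\sum_{y\in S}\mathbb E|PN(y)|\le\frac nm.$$

Every pivot lies in X and so has typicality at most 4ν. Exchanging the sums and applying Lemma 4(2) gives

$$\sum_{x\in X}Z_x=\sum_{y\in S}\frac1n\sum_{x\in X}\varphi\big(d(\pi(y),x)/2\big)\le5n\nu\rho(\nu).$$

Making one call for every x ∈ X thus has expected cost at most

$$(2m+1)n+mn+5\lambda n\nu\rho(\nu)=O(nB(\varepsilon,\nu)).$$

This also covers the pivot distances. Multiply by O(log n) and sum over ν. The result covers the coarse estimates as well. For the Gaussian kernel, both terms of B(ε,ν) decrease geometrically as ν doubles. ∎

The functions u_x need not be stored. Each is constant on the cells {y : π(y) = v}, so one can sample a cell and then a uniform member of it.

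### 5.3 Query Answering

**Theorem 2 (Top-k queries).** *For any k, an ε-approximate top-k answer can be found with probability at least 1 − 1/n, without knowing μ_k. The expected cost is O(nB(ε,μ_k) log n) for the Gaussian kernel, and O(nB(ε,μ_k) log² n) for every regular kernel.*

**Proof.** For ν = 1, 1/2, 1/4, …, compute coarse estimates at level ν. Stop when k of them are at least 2ν. By (2), the search cannot stop while ν > μ_k, and it must stop once ν ≤ μ_k/4. So, except with probability n^{−2}, it ends with μ_k/8 < ν ≤ μ_k at cost O(n log n/μ_k). The exceptional event adds O(1) to the expected cost.

Apply Theorem 1 with w = 1 and parameters ε/2 and ν. Its cost sum has O(log n) terms, each O(B(ε,μ_k)), and is geometric for the Gaussian kernel. Return the k objects with the largest estimates, in decreasing order.

Fix i ≤ k. The i most typical objects all have estimates at least (1−ε/2)μ_i. Hence so does x_i. If T(x_i) < μ_i, the estimate of x_i errs by at most εμ_i/2. In either case T(x_i) ≥ (1−ε)μ_i. ∎

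**Corollary 1 (Additive error).** *For the Gaussian kernel and 0 < τ ≤ 1, all values T_w(x) can be estimated within τ, with probability at least 1 − 1/n, at expected cost O(n(1/τ + μ₁^{5/4}/τ²) log n).*

**Proof.** Run the search above with k = 1, but also stop if ν ≤ τ/8. This costs O(n log n/τ). Except with probability n^{−2}, all its estimates obey Lemma 1, and then it ends with μ₁ < 8ν. If ν ≤ τ/8, return zero for every object. Otherwise ν ≤ μ₁, and we apply Theorem 1 with μ = ν and ε = τ/(8ν). ∎

Applied with error τ/2, the corollary gives estimates satisfying both error bounds of [9, Theorem 2], for all subsets simultaneously. It gives the same bounds for discriminative typicality.

### 5.4 Removing the Logarithm for Top-1 Queries

When k = 1, no pivot is more typical than the target, so grouping is unnecessary. We must still ensure that the tournament survivors are not too expensive to score.

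**Theorem 3 (Top-1 queries).** *For every regular kernel, there is an algorithm for the ε-approximate top-1 query that does not know μ₁ and succeeds within cost O(n·min{n, B(ε,μ₁)}).*

**Proof.** We first locate μ₁. For ν = 1, 1/2, …, run Lemma 3, where a call averages 2/ν uniform samples of K(x,·). Compute the winner's typicality exactly, and stop if it is at least ν. Each level costs O(n/ν), and stopping implies ν ≤ μ₁.

At the first level with ν ≤ μ₁/2, a call has variance at most μ₁ν/2 ≤ (μ₁/2)². So with probability at least 0.9, the search stops with μ₁/4 < ν ≤ μ₁ at total cost O(n/μ₁). Assume this happens.

Set m = ⌈2/(εν)⌉ and λ = 8/(ε²ν). Draw m pivots from X = S and compute their distances to all objects. Run Lemma 3 with the estimators of Lemma 2, using w = 1 and

$$u_x(y)=\varphi\big(d(\pi(x),y)/2\big).$$

The variance is at most ε²ν²/4 + ε²ν²/2 ≤ (εμ₁)². The winner is therefore correct with probability at least 0.9.

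By Lemma 4, p_x ≤ β(x) and Z_x ≤ 5νρ(ν). Write B = B(ε,μ₁). Given the pivots, a call for x has expected cost O(B)(1 + mβ(x)). Let

$$W=\sum_{x\in S}(1+m\beta(x))^2.$$

Lemma 4(3) gives 𝔼W ≤ 5n. By the Cauchy–Schwarz inequality, every set A ⊆ S satisfies Σ_{x∈A}(1+mβ(x)) ≤ √(|A|W). This applies to the participants of each round, which are fixed before that round's calls. The expected cost of this phase is at most

$$nm+O(B)\sum_{j\ge1}j^5\sqrt{2^{2-j}n}\;\mathbb E\sqrt W=O(nB).$$

With probability at least 0.9, the cost is at most ten times its expectation. The three failure probabilities total at most 0.3. ∎

## 6. OPTIMALITY

Can another method do better? We show that both terms of B are necessary. In each argument the input is random, so we may fix the algorithm's coins. We may also assume that no evaluation is repeated.

### 6.1 A Hidden Center

Let 2 ≤ b ≤ n and 0 < a ≤ L. Put q = ⌊n/b⌋ and n′ = qb > n/2. Partition the first n′ objects uniformly at random into q classes of size b. Independently choose a uniform *center* z among these objects. Set the distance between distinct objects to

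- a, if they are z and a classmate of z;
- 2a, for any other two classmates;
- L, otherwise.

This is a metric. A triangle inside a class has its sides in {a,2a}. Any other triangle has two sides equal to L and a third at most 2L.

**Lemma 5 (Hidden center).** *An algorithm making at most Q = ⌊nq/500⌋ evaluations outputs z with probability less than 1/2.*

**Proof.** Run the algorithm on the same partition without a center, so that all classmates are at distance 2a. Stop it after Q evaluations. Call an evaluation a *hit* if it joins two classmates. A hit is *fresh* if earlier hits do not already connect its ends. Let t = ⌊n′/20⌋.

The positions of the first t fresh hits determine the run up to the last of them. Indeed, any other evaluation is a hit exactly when its ends are already connected. So each feasible choice of t positions determines a forest with t edges, each tree of which must lie inside a class.

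Reveal the classes of the at most 2t vertices of this forest, parents before children. Each child falls in its parent's class with conditional probability at most b/(n′−2t) ≤ 2/q. Hence

$$\Pr[\text{at least }t\text{ fresh hits}]\le\binom Qt\Big(\frac2q\Big)^t\le\Big(\frac{2eQ}{tq}\Big)^t\le2^{-t}.$$

If there are fewer than t fresh hits, at most 2t objects take part in any hit. Adding the center leaves the run unchanged unless z is one of them. Since z is independent of the run without a center, the success probability is at most 2^{−t} + (2t+1)/n′ < 1/2. ∎

### 6.2 Small Relative Error

**Theorem 4 (Lower bound).** *For every regular kernel there is a constant c > 0 with the following property. Let n ≥ 1/c, 0 < ε ≤ c, 6/n ≤ μ ≤ 1/2 and ρ(μ) ≤ cn/log n. Fix any k. Suppose an algorithm for ε-approximate top-k queries succeeds within cost Q on all n-object data sets whose typicalities lie in [μ,2μ]. Then*

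$$Q=\Omega\big(n\cdot\min\{n,B(\varepsilon,\mu)\}\big).$$

*The implied constant depends only on the kernel. For the Gaussian kernel, the condition on ρ is automatic for large n.*

**Proof.** It suffices to consider the first object returned. Put L = L(μ), a = L(1/2)/2 and κ = φ(a) − 1/2. Then 0 < κ ≤ 1/2. We take c ≤ κ/24.

*The term 1/(εμ).* Use the hidden center instance with b = ⌈3εμn/κ⌉ + 2. Our assumptions give b ≤ μn. All kernel values are at least μ, so all typicalities lie in [μ, μ+b/n] ⊆ [μ,2μ].

Adding the center raises T(z) by κ(b−1)/n and raises any other typicality by at most κ/n. So z leads every other object by at least κ(b−2)/n ≥ 3εμ > εT(z). It is therefore the only correct answer. Lemma 5 gives

$$Q=\Omega(nq)=\Omega\big(n\cdot\min\{n,1/(\varepsilon\mu)\}\big).$$

*The term ρ(μ)/ε².* Write ρ = ρ(μ). Since ρ ≥ ρ(1/2) = 1+2κ, we have 1 − 1/ρ ≥ κ. Split S into ℓ = ⌊n/10⌋ *rows* and N = n−ℓ *columns*. Given a bipartite graph between them, put adjacent objects at distance L/2 and all other pairs at distance L. This is a metric, and

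$$T(x)=\mu+\frac{1-\mu}n+\mu(\rho-1)\frac{\deg x}n.\tag{4}$$

Set

$$p=\frac1{8\rho},\qquad\gamma=\max\Big\{\frac{24\varepsilon}\kappa,\ \frac{20}{\sqrt{pN}}\Big\}.$$

For small c, pN is at least a large multiple of log n, and γ ≤ 1.

Let P₀ be the law of N independent Bernoulli(p) bits, conditioned on their sum being within γpN of its mean. Define P₁ in the same way from Bernoulli((1+3γ)p) bits. By Chebyshev's inequality, each conditioning removes probability at most 4/(γ²pN) ≤ 0.01.

The Kullback–Leibler divergence of Bernoulli((1+3γ)p) from Bernoulli(p) is at most 9γ²p/(1−p) ≤ 11γ²p. Let t = ⌊1/(1000γ²p)⌋, so that t ≤ N. By Pinsker's inequality, the laws of the first t bits under P₀ and P₁ have total variation distance at most

$$0.02+\sqrt{11\gamma^2pt/2}<0.1.\tag{5}$$

Both laws are exchangeable. So (5) also holds for t distinct positions chosen adaptively.

Choose a uniform row z. Draw its adjacency vector from P₁, and draw the other rows independently from P₀. Then (1+2γ)pN ≤ deg z ≤ 5pN, and every other row has degree at most (1+γ)pN.

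By exchangeability, a bit of P₀ has mean at most 2p. A column degree is thus a sum of independent bits with mean at most 2pℓ+1 ≤ pN/4. By the Chernoff bound, all column degrees are at most pN with probability at least 1 − 1/n. In that event, (4) places every typicality in [μ,2μ], and z leads every other object by at least

$$\mu(\rho-1)\gamma pN/n\ \ge\ 0.9\,\kappa\gamma\mu/8\ >\ 2\varepsilon\mu.$$

The algorithm must therefore return z within Q evaluations with probability at least (2/3)(1−1/n).

Suppose Q ≤ ℓ(t+1)/10, and stop the algorithm after Q evaluations. Consider the event that it reads at most t bits of row z and does not return z. If all rows are drawn from P₀, then z is independent of the run, and this event has probability at least 0.9 − 1/ℓ.

Given z, the event is determined by the other rows and the first t answers from row z. By (5), it has probability at least 0.8 − 1/ℓ when row z is drawn from P₁. This is a contradiction. Hence

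$$Q=\Omega\big(n/(\gamma^2p)\big)=\Omega\big(n\cdot\min\{n,\rho/\varepsilon^2\}\big).$$

The larger of the two lower bounds proves the theorem. ∎

Randomization is also necessary. Answer every evaluation of a deterministic algorithm with L(1/2). If it makes at most n²/16 evaluations, some object z other than its output occurs in fewer than n/4 of them. Halve all unread distances from z. The result is a metric consistent with the run, in which T(z) exceeds the typicality of the output by at least κ/2.

### 6.3 Large Approximation Factors

The bounds above become quadratic as μ₁ approaches 1/n. What can be guaranteed with no assumption on μ₁?

**Theorem 5 (Worst-case ratio).** *Consider the Gaussian kernel and 1 ≤ α ≤ n^{3/4}/5. For the task of finding x with T(x) ≥ μ₁/α, some algorithm succeeds on all inputs within cost O(n²α^{−4/3} log n). Every such algorithm needs cost Ω(n²α^{−4/3}).*

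**Proof.** For the lower bound, use the hidden center instance with b = ⌈(5α)^{4/3}⌉ ≤ n, 2a = L(1/b) and L = L(1/n). Then φ(a) = b^{−1/4}, so nT(z) ≥ b^{3/4} ≥ 5α. For x ≠ z we have nT(x) ≤ 4: the object itself, the center, the remaining classmates and all other objects each contribute at most 1. Only z is correct, and Lemma 5 applies.

For the upper bound, use the exact algorithm if α ≤ 27. Otherwise let θ = 3α^{−1/3} < 1. We may assume μ₁ ≥ α/n, since otherwise every object is correct. For each j ≥ 0 with 2^jθ ≤ 1, put θ_j = 2^jθ and ω_j = 2^{−j/2}/7. Note that Σω_j < 1/2.

We use the following consequence of (2). If the best of several candidates has mean F ≥ 4ν, then the candidate with the largest coarse estimate at level ν has mean at least F/3. The algorithm collects finalists in this way.

1. Among all objects x, select one by the mean over y of K(x,y)·1[K(x,y) < θ], at level α/(8n).
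2. For each j, draw ⌈6nθ_j/(αω_j)⌉ uniform candidates. Select one by typicality, at level θ_j³ω_jα/(4n).
3. Compute the typicalities of the O(log n) finalists exactly, and return the best.

By Lemma 1, Step 1 costs O(n²θ log n/α). Step 2 costs O(n² log n/(αθ_jω_j)²) = O(2^{−j}n²α^{−4/3} log n) for index j. Step 3 costs O(n log n). The total is as claimed.

Let o be a most typical object. If kernel values below θ contribute at least μ₁/2 to T(o), then Step 1 finds an object of typicality at least μ₁/6 ≥ μ₁/α.

Otherwise, for some j, the set A = {y : θ_j ≤ K(o,y) < 2θ_j} contributes at least ω_jμ₁ to T(o). Then |A| ≥ αω_j/(2θ_j), so Step 2 draws a member of A with probability at least 1 − e^{−3}. All members of A lie within distance r = L(θ_j) of o. For y, y′ ∈ A,

$$d(y,y')^2\le\big(d(o,y)+d(o,y')\big)^2\le d(o,y')^2+3r^2.$$

Thus K(y,y′) ≥ θ_j³K(o,y′). Summing over y′ ∈ A gives T(y) ≥ θ_j³ω_jμ₁, which is at least four times the level used for j. So the finalist for j has typicality at least

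$$\theta_j^3\omega_j\mu_1/3\ \ge\ \theta^3\mu_1/21\ \ge\ \mu_1/\alpha.$$

Including the failures of Lemma 1, the total failure probability is below 1/3. ∎

The last step uses the principle that a dense object forces many others to be dense. Zhang [18] uses a version of this principle in Euclidean spaces of fixed dimension.

By Theorem 5, the best worst-case ratio attainable with n·polylog(n) evaluations is n^{3/4}, up to polylogarithmic factors.

## 7. CONCLUSIONS

The triangle inequality alone suffices to improve on uniform sampling for typicality queries. For the Gaussian kernel, in the range of Theorem 4, the optimal number of evaluations per object is min{n, 1/(εμ) + 1/(ε²μ^{3/4})}. This is tight up to constants for k = 1, and up to log n for all k.

Our study is theoretical, and we have not measured practical performance. We leave open the exact logarithmic dependence on k and the complexity of representative typicality [10].
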